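# Tight Error Bounds for Workloads of Private Max-Sum Diversification Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadicario and Milo gave fast differentially private algorithms for max-sum diversification (MSD), motivated by systems that serve many queries. Their guarantees concern one query, so under composition the error grows with the number $Q$ of queries. We ask how much of this growth can be avoided when each query selects $k$ items from a filtered part of one $n$-item ground set.

For $\varepsilon\le1$, sufficiently small $\delta$ (inverse-polynomial suffices) and enough users, we show that composition is optimal up to a constant factor in three settings, for every fixed $\xi>0$:

1. coverage relevance, at every constant approximation ratio, for $k,Q\le n^{1-\xi}$;
2. general submodular relevance, at every constant ratio, for polynomial $Q$ and $k$ between a large constant and $n^{1-\xi}$;
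3. a private metric, at every constant ratio in $(1/3,1/2]$, for $Q\le n^{2-\xi}$ and $k\ge2$ up to a small power of $n$.

Direct use of known selection lower bounds stops at $Q\approx n/k$, where the filters must begin to overlap. We pass this point using Ruzsa–Szemerédi-type constructions. Algorithms with unrestricted running time show that the exponents $1$ and $2$ and the ratio $1/3$ are best possible.

## 1 Introduction

Max-sum diversification asks for a set of $k$ items that is both relevant and spread out. Its objective adds a monotone submodular relevance function to the sum of pairwise distances [2]. When the objective is computed from individuals' records, the chosen set can leak information about them. Zadicario and Milo [1] therefore studied MSD under differential privacy (DP). For objectives that are sums of bounded per-user terms, they obtain ratio $1/2$ with additive error $O(k\varepsilon^{-1}\log n\log(1/\delta))$. They obtain ratio $1/2-\gamma$ with the same error and nearly linearly many oracle calls.

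Their reason for seeking speed is that a deployed system runs the algorithm once per user query. Such a system also spends privacy once per query. With a fixed total budget, advanced composition multiplies the error of each of $Q$ answers by about $\sqrt Q$.

**Example 1.1.** Consider the retailer of [1], which measures the relevance of a product list by the number of customers who bought at least one listed product. Suppose that it publishes $Q$ lists, each restricted by a filter on category, price or region. Once $kQ$ exceeds the catalog size $n$, the same products must appear on several lists. The retailer may hope to learn about each product once and reuse that knowledge, so that the error stops growing near $Q=n/k$.

We show that this hope fails in the worst case. Sharing work between queries saves only a constant factor until $Q$ is almost $n$, even if $k$ is also almost $n$ and the retailer accepts one percent of the optimum.

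### 1.1 Our Results

The noise scale needed to compose $L$ private steps is of order
$$\Lambda(L)=\varepsilon^{-1}\sqrt{L\cdot\min\{L,\log(1/\delta)\}},$$
which equals $L/\varepsilon$ when $\delta=0$. Table 1 states our bounds in these terms.

**Table 1.** Optimal additive error per query when one user changes the objective by at most $1$. Rows (i)–(iv) assume $\varepsilon\le1$, $\delta\le(\delta_0\varepsilon/\sqrt{kQ})^{3/2}$ and enough users (Section 4). The quantities $c,\xi,h,\gamma,k_0,\rho,\delta_0$ are positive constants. Running time is unrestricted.

| | Private component | Ratio $c$ | Range | Additive error |
|---|---|---|---|---|
| (i) | Coverage relevance | any | $k,Q\le n^{1-\xi}$ | $\Theta(k\Lambda(Q)\log n)$ |
| (ii) | Coverage relevance, with one public metric per query | $c>1/2$ | $k\ge2$, $kQ\le n^{1-\xi}$ | $\Theta(k\Lambda(Q)\log n)$ |
| | | $c\le1/2$ | same | $\Theta(k\varepsilon^{-1}\log n)$ |
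| (iii) | Submodular relevance | any | $k_0\le k\le n^{1-\xi}$, $Q\le n^h$ | $\Theta(k\Lambda(Q)\log n)$ |
| (iv) | Metric | $1/3<c\le1/2$ | $2\le k\le n^\rho$, $Q\le n^{2-\xi}$ | $\Theta(\Lambda(kQ)\log n)$ |
| (v) | Coverage relevance | $1-\gamma$ | all $k,Q$ | $\tilde O(k\Lambda(n))$ |
| (vi) | Metric | $1$ | all $k\ge2$, $Q$ | $O(\Lambda(n^2)\log n)$ |
| | | $1/3$ | all $k\ge2$, $Q$ | $O(\Lambda(n^{3/2})\log n)$ |

**Private relevance.** Row (i) is our main result. In its range, running the cardinality-constrained algorithms of [1] separately on each query is optimal up to a factor $O(\log(1/\delta))$. Neither a smaller constant ratio nor unlimited computation changes this. For $k=Q=n^{0.99}$, $\varepsilon=1$ and inverse-polynomial $\delta$, the optimal error is $n^{1.485}$ up to logarithms. Applying known selection bounds to disjoint filters gives only $n^{0.995}$.

For coverage, the growth stops near $Q=n$ (row (v)). For general submodular relevance, it continues through every polynomial $Q$ (row (iii)).

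**Query-specific diversity.** Suppose that queries supply their own public metrics in place of filters. Then $1/2$ is exactly the largest constant ratio at which additional queries cost no additional error (row (ii)). This threshold needs no complexity assumption.

**Private metrics.** The model of [1] also lets the distances depend on the data. In the range of row (iv), their greedy algorithm, calibrated to the sensitivity of its marginal gains, is optimal up to a constant factor. The behavior changes at ratio $1/3$. Take $k=2$, $\varepsilon=1$ and $\delta=n^{-3}$. Answering all filters at any constant ratio above $1/3$ requires error $n^{1-o(1)}$, whereas $\tilde O(n^{3/4})$ suffices at ratio $1/3$.

## 2 Related Work

**DP submodular maximization and MSD.** Gupta et al. [3] introduced private maximization of decomposable submodular functions and proved an $\Omega(k\varepsilon^{-1}\log(n/k))$ lower bound under pure DP. Chaturvedi et al. [4] proved $\Omega(k\varepsilon^{-1}\log(\varepsilon/\delta))$ under approximate DP when $n\ge k(e^\varepsilon-1)/\delta$. Ghazi et al. [5] attain error $O(k\varepsilon^{-1}\log n)$ in polynomial time at constant ratios below $1-1/e$. These results, like those of [1], concern one optimization problem. Recent work also treats one solution for several objectives [22] and datasets that change over time [23].

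**Lower bounds for selection and release.** The closest earlier bound is due to Steinke and Ullman [6]. They show that privately choosing $L$ good columns out of $n\gg L$ needs $\Omega(\sqrt L\log n)$ records. Our Lemma 5.2 is a variant of their beta-prior argument, combined with their group-privacy reduction [7]. Applied to disjoint filters, this method gives about $k\sqrt{\min\{Q,n/k\}}$ for coverage and at most about $\sqrt n$ for metrics. Our contribution is to embed many more independent selection problems in the same ground set.

Bun, Ullman and Vadhan [8] show that estimating all $k$-way marginals needs $\tilde\Omega(k\sqrt n)$ records. This amounts to estimating the coverage of all $k$-sets. Row (i) comes within an arbitrarily small power of $n$ of their bound using fewer than $n$ queries, each of which asks only for a constant-factor solution.

**Answering many queries.** Composition can be beaten for large workloads of linear queries [9] and of convex programs [10]. For $\delta>0$, row (v) is a direct application of the relative-error mechanism of Ghazi et al. [11]. Row (vi) privatizes a hop-count version of the greedy spanner [19]. Private distance release has also been studied for graphs whose edge weights change by one in $\ell_1$ [24]. In our setting, one user may change every distance.

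**Combinatorial constructions.** Ruzsa–Szemerédi graphs [12] are a standard tool in streaming lower bounds [15]. Lemma 5.3 is a rectangular form of the construction of Alon, Moitra and Sudakov [13], which was put to similar use in coded caching [14]. Lemma 6.2 follows the idea of the Balcan–Harvey matroids [18]. Lemma 7.2 is the Behrend-type construction of [16, 12, 17], with polynomial set size. We prove the versions that we need.

## 3 Preliminaries

**Notation.** The ground set $V$ has $n$ items, and logarithms are natural. A function $f$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. For a pseudometric $d$, write $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$.

**Differential privacy.** A dataset is a multiset of $m$ records, and neighboring datasets differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We always take $0<\varepsilon\le1$ and $0\le\delta\le1/e$. The following facts are standard [20, 21].

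- *Composition.* There is an $\varepsilon_0$ with $1/\varepsilon_0=O(\Lambda(L))$ such that any $L$ adaptively chosen $\varepsilon_0$-DP steps are together $(\varepsilon,\delta)$-DP.
- *Group privacy.* For datasets differing in $g$ records, the definition holds with parameters $g\varepsilon$ and $\delta(e^{g\varepsilon}-1)/(e^\varepsilon-1)$.
- *Exponential mechanism.* Given $N$ candidates with scores of sensitivity $\Delta$, this $\varepsilon_0$-DP mechanism selects one. Its score falls short of the best by more than $2\Delta(\log N+z)/\varepsilon_0$ with probability at most $e^{-z}$.

## 4 Problem Formulation

The objective is $\phi_D=f_D+\lambda d_D$, as in [1]. We consider three families, each of sensitivity $1$ on sets of size at most $k$.

- **Coverage.** A record is a set of purchased items, and $f_D(S)$ counts the records that intersect $S$. The metric and $\lambda$ are public.
- **Submodular.** A record $x$ is a monotone submodular function $f_x:2^V\to[0,1]$, and $f_D=\sum_{x\in D}f_x$. The metric and $\lambda$ are public.
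- **Metric.** A record $x$ is a pseudometric $d_x$ with values in $[0,1]$. Here $d_D=\sum_{x\in D}d_x$, $f_D=0$, $k\ge2$ and $\lambda=1/\binom k2$.

**Definition 4.1 (Workload).** A workload is a public list of filters $U_1,\dots,U_Q\subseteq V$. An algorithm returns sets $S_j\subseteq U_j$ with $|S_j|\le k$. Let $\mathrm{OPT}_j$ be the largest value of $\phi_D$ on such a set. The algorithm has *ratio $c$ and error $\alpha$* if
$$\mathbb E[\phi_D(S_j)]\ge c\cdot\mathrm{OPT}_j-\alpha$$
for every $j$ and every dataset of $m$ records. The *optimal error* $\alpha^*$ is the least error of an $(\varepsilon,\delta)$-DP algorithm with ratio $c$, in the worst case over the public inputs.

**Standing assumptions.** In Sections 5–7, the quantities $c\in(0,1]$, $\xi\in(0,1)$ and $h\ge1$ are constants, and $n$ is sufficiently large. All other constants may depend on $c,\xi,h$. We assume that
$$\delta\le\bigl(\delta_0\varepsilon/\sqrt{kQ}\bigr)^{3/2}\tag{1}$$
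for a small constant $\delta_0>0$. A lower bound $\Omega(B)$ is asserted for every $m\ge CB$, where $C$ is a large constant. For these $m$, the choice $\delta=m^{-3/2}$ used in the experiments of [1] satisfies (1).

Our hard datasets have $O(B)$ records and are padded to size $m$ with records that contribute zero. Every lower bound uses the fact that, for a random dataset,
$$\alpha\ge\frac1Q\sum_{j=1}^Q\mathbb E\bigl[c\cdot\mathrm{OPT}_j-\phi_D(S_j)\bigr].\tag{2}$$

Answering each query separately gives the following baseline.

**Proposition 4.2.** *In all three families, ratio $1$ is achievable with error $O(k\Lambda(Q)\log n)$. In the Metric family, ratio $1/2$ is achievable in polynomial time with error $O(\Lambda(kQ)\log n)$.*

*Proof.* For the first claim, run the exponential mechanism on the at most $(n+1)^k$ feasible sets of each query, and compose the $Q$ runs.

For the second, run DP-Greedy of [1] on each filter with more than $k$ items, and return smaller filters whole. The analysis in [1, Section 5], following [2], shows the following. If every step misses the best marginal gain by at most $a$ in expectation, then the expected value is at least $\mathrm{OPT}_j/2-ka$. Marginal gains have sensitivity at most $(k-1)/\binom k2=2/k$, and there are at most $kQ$ steps in total. Hence $a=O(\Lambda(kQ)\log n/k)$. ∎

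Similarly, one can compose the decomposable-objective algorithms of [1] with per-query parameter $\delta/(2Q)$. Under (1) and for $\delta>0$, this gives error $O(k\Lambda(Q)\log n\log(1/\delta))$.

## 5 Lower Bound for Coverage Relevance

This section proves rows (i) and (ii) of Table 1.

**Theorem 5.1.** *Under the standing assumptions, if $k,Q\le n^{1-\xi}$, then the Coverage family has $\alpha^*=\Theta(k\Lambda(Q)\log n)$. The lower bound holds already for $\lambda=0$.*

We need two lemmas, both proved in Appendix A. The first gives a random matrix in which every large block of columns is likely to contain a nearly full column, but no private algorithm finds many such columns.

**Lemma 5.2 (Adapted from [6, 7]).** *For every $\eta\in(0,1/4)$ there is an $s_0$ with the following property. Let $L\ge1$ and $s\ge s_0$ be integers, and let $\delta\le(\eta\varepsilon/(9\sqrt L))^{3/2}$. Then there is an integer $\mu=\Theta_\eta(\Lambda(L)\log s)$ such that, for every finite set $I$, some random matrix $X\in\{0,1\}^{\mu\times I}$ with column sums $X_u$ satisfies:*

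*(a) For every fixed $B\subseteq I$ with $|B|\ge s$, we have $\mathbb E[\max_{u\in B}X_u]\ge(1-2\eta)\mu$.*

*(b) If an algorithm is $(\varepsilon,\delta)$-DP in the rows of $X$ and outputs $T\subseteq I$ with $|T|\le L$, then $\mathbb E[\sum_{u\in T}X_u]\le\eta\mu L$.*

The second lemma concerns arrays whose cells are either blank or filled with a label. Call an array *induced* if, whenever distinct cells $(i,j)$ and $(i',j')$ have the same label, both $(i,j')$ and $(i',j)$ are blank. In particular, no label repeats within a row or a column.

**Lemma 5.3 (Adapted from [13]).** *For all $\zeta,\eta>0$ there is a constant $C_1$ such that, for all $k$ and $Q$, some induced $k\times Q$ array has at most $\eta kQ$ blank cells and at most $C_1k^\zeta\max\{k,Q\}$ labels.*

Rows will represent groups of users, columns will represent queries, and labels will represent blocks of items. Each filled cell poses a separate selection problem: find an item of its block that is popular in its group. A block can serve many cells, because the induced property keeps those problems from interfering. In this way almost $kQ$ problems fit into $n$ items.

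*Proof of Theorem 5.1.* Proposition 4.2 gives the upper bound. For the lower bound, fix a constant $\eta\le c/12$ whose reciprocal is an integer.

**The instance.** Take the array of Lemma 5.3 with $\zeta=\xi/2$. It has at most $C_1n^{1-\xi/2}$ labels. We can therefore assign to the labels $\sigma$ disjoint blocks $B_\sigma\subseteq V$ of size $s=\lfloor n^{\xi/2}/C_1\rfloor$. Let $U_j$ be the union of the blocks in column $j$, and let $I_i$ be the union of the blocks in row $i$.

If cell $(i,j)$ has label $\sigma$, then
$$I_i\cap U_j=B_\sigma.\tag{3}$$
Indeed, a different label occurring at both $(i,j')$ and $(i',j)$ would force $(i,j)$ to be blank.

Apply Lemma 5.2 with accuracy $\eta^2$ and $L=Q/\eta$. Its condition on $\delta$ follows from (1). Independently for each $i\in[k]$, draw a matrix $X^i\in\{0,1\}^{\mu\times I_i}$. Its rows, read as subsets of $I_i$, are the records of the $\mu$ users in group $i$.

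**The optimum.** For each filled cell $(i,j)$ of column $j$, select the item $u$ in its block that maximizes $X^i_u$. This is a feasible set for query $j$. Since the groups are disjoint, part (a) gives
$$\sum_j\mathbb E[\mathrm{OPT}_j]\ge(1-\eta)(1-2\eta^2)kQ\mu\ge(1-3\eta)kQ\mu.\tag{4}$$

**The algorithm.** Call a filled cell $(i,j)$ *crowded* if $S_j$ contains more than $1/\eta$ items of its block. The blocks of a column are disjoint, so each column has at most $\eta k$ crowded cells.

Let $T_i$ be the union of the sets $S_j\cap B_\sigma$ over the filled, uncrowded cells $(i,j)$ of row $i$, where $\sigma$ is the label of the cell. This union is disjoint, and $|T_i|\le L$. If we treat the other groups' matrices as internal randomness, the map $X^i\mapsto T_i$ is $(\varepsilon,\delta)$-DP. Part (b) gives
$$\mathbb E\sum_{u\in T_i}X^i_u\le\eta^2\mu L=\eta Q\mu.$$

At a blank or crowded cell $(i,j)$, the set $S_j$ covers at most $\mu$ users of group $i$. At any other cell it covers at most $\sum_{u\in S_j\cap B_\sigma}X^i_u$ of them, by (3). Summing over all cells,
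$$\sum_j\mathbb E[f_D(S_j)]\le2\eta kQ\mu+k\cdot\eta Q\mu=3\eta kQ\mu.\tag{5}$$
Now (2), (4) and (5) yield $\alpha\ge(c-6\eta)k\mu=\Omega(k\Lambda(Q)\log n)$. ∎

### 5.1 Query-Specific Metrics

Now let every filter be $V$, and let query $j$ supply a public pseudometric $d_j$. Its objective is $f_D+d_j$, where $f_D$ is a coverage function. Ratio and error are defined as before.

**Theorem 5.4.** *Under the standing assumptions, let $k\ge2$ and $kQ\le n^{1-\xi}$. With query-specific metrics, $\alpha^*=\Theta(k\varepsilon^{-1}\log n)$ if $c\le1/2$, and $\alpha^*=\Theta(k\Lambda(Q)\log n)$ if $c>1/2$.*

*Proof.* Suppose that $c\le1/2$. Use the exponential mechanism once to find a set $S^f$ that nearly maximizes $f_D$. Answer query $j$ with either $S^f$ or a $k$-set maximizing $d_j$, each with probability $1/2$. The expected value is at least
$$\tfrac12\Bigl(\max_{|S|\le k}f_D(S)+\max_{|S|\le k}d_j(S)\Bigr)-O(k\varepsilon^{-1}\log n).$$
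The matching lower bound is the instance of Theorem 5.1 with one query and the zero metric. Nobody buys an item outside $U_1$ in that instance, so the filter can be dropped.

Suppose that $c>1/2$. The upper bound follows as in Proposition 4.2. For the lower bound, repeat the preceding construction with $\eta\le(2c-1)/12$ and $s=\lfloor n^\xi\rfloor$, using the array whose $kQ$ cells all have different labels. Each item is then bought by at most $\mu$ users. For $u\ne v$, set
$$d_j(u,v)=\frac{\mu}{k-1}\bigl(\mathbf 1[u\in U_j]+\mathbf 1[v\in U_j]\bigr).$$
This is a pseudometric. For $|S|\le k$ it satisfies $d_j(S)\le\mu|S\cap U_j|$, with equality when $|S|=k$.

The sets used for (4) now consist of exactly $k$ items of $U_j$. So the expected optimum, averaged over $j$, is at least $(2-3\eta)k\mu$. On the other hand,
$$f_D(S_j)+d_j(S_j)\le f_D(S_j\cap U_j)+\mu|S_j\setminus U_j|+\mu|S_j\cap U_j|\le f_D(S_j\cap U_j)+k\mu.$$
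By (5) applied to the sets $S_j\cap U_j$, the algorithm's average expected value is at most $(1+3\eta)k\mu$. Hence $\alpha\ge(2c-1-6\eta)k\mu$. ∎

## 6 Lower Bound for General Submodular Relevance

A purchase history has only $n$ bits, while a submodular function can carry many more. This lets the lower bound continue to every polynomial $Q$, which is row (iii) of Table 1.

**Theorem 6.1.** *Under the standing assumptions, there is a constant $k_0$ such that, if $k_0\le k\le n^{1-\xi}$ and $Q\le n^h$, then the Submodular family has $\alpha^*=\Theta(k\Lambda(Q)\log n)$.*

The next lemma, proved in Appendix B, lets one user declare a different set $A_j$ of items nearly worthless in each filter.

**Lemma 6.2.** *Let $\ell,\tau\ge1$ be integers and let $t=3\ell\tau^2$. Suppose that any two of $W_1,\dots,W_Q\subseteq W$ share at most $\ell$ elements, and let $A_j\subseteq W_j$ be arbitrary. Then some monotone submodular $f:2^W\to[0,1]$ with $f(\emptyset)=0$ satisfies, for all $j$ and all $S\subseteq W_j$,*
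$$\min\Bigl\{1,\frac{|S\setminus A_j|}t\Bigr\}\le f(S)\le\frac2\tau+\frac{|S\setminus A_j|}t.$$

*Proof of Theorem 6.1.* Only the lower bound needs proof, and we take $\lambda=0$.

**The instance.** Choose a prime $q\in[n^{\xi/3},n^{\xi/2}]$, and let $W=\mathbb F_q^2$ and $\ell=\lceil3h/\xi\rceil$. Since $q^{\ell+1}\ge Q$, we can take $W_1,\dots,W_Q$ to be the graphs of distinct polynomials of degree at most $\ell$. Each has $q$ points, and any two share at most $\ell$.

Set $\tau=\lceil14/c\rceil$, $\eta=1/\tau$, $k_0=t=3\ell\tau^2$ and $K=\lfloor k/t\rfloor$. Place $K$ disjoint copies of $W$ in $V$, which is possible because $Kq^2\le n$. Let $U_j$ be the union of the $K$ copies of $W_j$.

Apply Lemma 5.2 with accuracy $\eta^2$, $s=\lfloor q/t\rfloor$, $L=2t\tau Q$ and $I=\{(j,u):u\in W_j\}$. Draw an independent matrix $X^i$ for each copy $i$. A row $x$ of $X^i$ defines the sets $A_j=\{u\in W_j:x_{j,u}=0\}$. The corresponding record is the function of Lemma 6.2, applied to the items in copy $i$.

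**The optimum.** In each copy $i$, split $W_j$ into $t$ blocks of size at least $s$. From each block, select the item $u$ that maximizes $X^i_{(j,u)}$. This uses $Kt\le k$ items. Part (a) and the lower bound in Lemma 6.2 give $\mathbb E[\mathrm{OPT}_j]\ge(1-2\eta)K\mu$.

**The algorithm.** Call $(i,j)$ crowded if $S_j$ has more than $2t\tau$ items in copy $i$. Since $k\le2tK$, each query has at most $\eta K$ crowded pairs. Let $T_i$ consist of all $(j,u)$ such that $(i,j)$ is uncrowded and $S_j$ contains the $i$-th copy of $u$. Then $|T_i|\le L$. Part (b) and the upper bound in Lemma 6.2 give
$$\sum_j\mathbb E[f_D(S_j)]\le\eta KQ\mu+2\eta KQ\mu+\frac Kt\,\eta^2\mu L=5\eta KQ\mu.$$
By (2), $\alpha\ge(c-7\eta)K\mu=\Omega(k\Lambda(Q)\log n)$. ∎

## 7 Lower Bound for Private Metrics

We turn to the diversity term and prove row (iv) of Table 1.

**Theorem 7.1.** *Under the standing assumptions, let $1/3<c\le1/2$. There is a constant $\rho=\rho(\xi)>0$ such that, if $2\le k\le n^\rho$ and $Q\le n^{2-\xi}$, then the Metric family has $\alpha^*=\Theta(\Lambda(kQ)\log n)$.*

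Each filter will contain hidden outliers that are three times as far from the other points as those points are from one another. The obstacle is the triangle inequality, since a short path through other filters could pull an outlier back. The following set system, constructed in Appendix C, has no such paths of length two.

**Lemma 7.2.** *For every $\xi\in(0,1)$ there is a $\rho>0$ such that the following holds for large $n$ and every integer $2\le R\le n^{2\rho}$. There are at least $n^{2-\xi}$ subsets of $V$ of size $R$ such that:*

*(1) any two distinct points lie together in at most one of the sets;*

*(2) if each pair among three distinct points lies in one of the sets, then a single set contains all three.*

*Proof of Theorem 7.1.* Proposition 4.2 gives the upper bound. For the lower bound, let $\eta=(c-1/3)/8$ and $s=\lfloor n^\rho\rfloor$. Take $U_1,\dots,U_Q$ from Lemma 7.2 with $R=ks$. Draw $X$ from Lemma 5.2 with accuracy $\eta$, $L=kQ$ and $I=\{(j,u):u\in U_j\}$.

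Given a row $x$, form a graph $G_x$ on $V$ by joining distinct $u,v\in U_j$ whenever $x_{j,u}=x_{j,v}=0$. The corresponding record is the metric
$$d_x(u,v)=\tfrac13\min\{3,\operatorname{dist}_{G_x}(u,v)\}.$$

Consider distinct $u,v\in U_j$. If $x_{j,u}=x_{j,v}=0$, then $d_x(u,v)=1/3$. We claim that otherwise $d_x(u,v)=1$. By property (1), the two points are not adjacent. A common neighbor would lie in $U_j$, by properties (1) and (2). Its edges to $u$ and $v$ would then both come from $U_j$, which would force $x_{j,u}=x_{j,v}=0$. This proves the claim.

It follows that
$$\tfrac12(x_{j,u}+x_{j,v})\le d_x(u,v)\le\tfrac13+x_{j,u}+x_{j,v}.$$
Averaging over the pairs of a $k$-set $S\subseteq U_j$ and summing over the rows gives
$$\frac1k\sum_{u\in S}X_{(j,u)}\le\phi_D(S)\le\frac\mu3+\frac2k\sum_{u\in S}X_{(j,u)}.\tag{6}$$

Split $U_j$ into $k$ blocks of size $s$, and take from each the point with the largest column sum. Part (a) and (6) give $\mathbb E[\mathrm{OPT}_j]\ge(1-2\eta)\mu$.

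By monotonicity, we may assume that the algorithm always returns exactly $k$ items. Apply part (b) to $T=\{(j,u):u\in S_j\}$. Together with (6), this gives $\sum_j\mathbb E[\phi_D(S_j)]\le(1/3+2\eta)Q\mu$. By (2),
$$\alpha\ge(c-1/3-4\eta)\mu=\Omega(\Lambda(kQ)\log n).\qquad∎$$

## 8 Algorithms for Unbounded Workloads

We now prove rows (v) and (vi). Each algorithm publishes one private synopsis and answers every filter by exhaustive search on it. Assumption (1) is not needed here. The notation $\tilde O$ hides polylogarithmic factors in $n$, $m$, $1/\varepsilon$ and, if $\delta>0$, $1/\delta$.

**Theorem 8.1.** *Fix $\gamma\in(0,1)$. In the Coverage family, every workload can be answered with ratio $1-\gamma$ and error $\tilde O(k\Lambda(n))$.*

*Proof.* It suffices to release a function $\hat f$ such that, for a small $Y\ge0$,
$$|\hat f(S)-f_D(S)|\le\tfrac\gamma4f_D(S)+Y\quad\text{for all }|S|\le k.\tag{7}$$
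A feasible maximizer of $\hat f+\lambda d$ then has true value at least $(1-\gamma/2)\mathrm{OPT}_j-2Y$.

For $\delta>0$, we use [11, Theorem 3.1]. Given counting queries $\mathcal F$ on a domain $\mathcal X$, it provides an $(\varepsilon,\delta)$-DP mechanism that succeeds with probability $1-\beta$. On success, it answers every query up to relative error $\zeta<1/2$ plus additive error
$$\tilde O\Bigl((\zeta\varepsilon)^{-1}\bigl(\log m\log(1/\delta)\bigr)^{3/2}\sqrt{\log|\mathcal X|}\,\log(|\mathcal F|/\beta)\Bigr).$$
Here $|\mathcal X|=2^n$ and $|\mathcal F|\le(n+1)^k$. Take $\zeta=\gamma/4$ and $\beta=\gamma/2$. Then (7) holds with $Y=\tilde O(k\sqrt n/\varepsilon)$, and the failure event lowers the ratio by at most $\gamma/2$.

For $\delta=0$, we first show that some $\hat f$ satisfying (7) with $Y=1$ has a short description. We use a sampling sketch in the style of [25]. Let $\zeta=\gamma/8$. For each power $b$ of $1+\zeta$ in $[1,m]$, draw $O(\zeta^{-2}(k\log n+\log m))$ samples of users, including each user independently with probability $1-2^{-1/b}$. For each sample and item, store one bit recording whether a sampled user bought the item.

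These $\tilde O(nk)$ bits determine which samples contain no user covered by a given set $S$. For each sample, this event has probability $2^{-f_D(S)/b}$. Say that $b$ *passes* for $S$ if the event occurs in at most half of its samples. Let $\hat f(S)$ be the largest passing $b$, or $0$ if there is none.

By Hoeffding's inequality and a union bound, some choice of samples has the following property for all $b$ and all $|S|\le k$. The value $b$ passes when $f_D(S)\ge(1+\zeta)b$, and it fails when $f_D(S)\le(1-\zeta)b$. For this choice, $|\hat f-f_D|\le2\zeta f_D+1$.

Now run the exponential mechanism over all bit strings of this length, with score
$$-\max_{|S|\le k}\Bigl(|\hat f(S)-f_D(S)|-\tfrac\gamma4f_D(S)\Bigr).$$
The score has sensitivity at most $2$, so (7) holds with $\mathbb E[Y]=\tilde O(nk/\varepsilon)$. ∎

**Theorem 8.2.** *In the Metric family, every workload can be answered with ratio $1$ and error $O(\Lambda(n^2)\log n)$. It can also be answered with ratio $1/3$ and error $O(\Lambda(n^{3/2})\log n)$.*

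*Proof.* Let $t\in\{1,3\}$. Start with the empty graph $H$ on $V$ and with weights $\omega(u,v)=0$. Call a pair *open* if its distance in $H$ exceeds $t$. While an open pair exists, do the following.

1. Select an open pair $e$ by the $\varepsilon_0$-DP exponential mechanism with score $-d_D(e)$.
2. Release $\tilde d(e)=d_D(e)+\mathrm{Lap}(1/\varepsilon_0)$.
3. For every open pair $\{u,v\}$, set $\omega(u,v)\gets\max\{\omega(u,v),\tilde d(e)\}$.
4. Add $e$ to $H$.

For $t=1$, there are at most $E=n^2$ rounds. For $t=3$, the graph $H$ has no $4$-cycle, so there are at most $E=n^{3/2}$ rounds. Composition allows $1/\varepsilon_0=O(\Lambda(E))$. Let $Y$ be the largest selection shortfall or absolute Laplace noise in any round. The exponential tails and a union bound give $\mathbb E[Y]=O(\Lambda(E)\log n)$.

Every pair $e$ selected while $\{u,v\}$ is open has $\tilde d(e)\le d_D(u,v)+2Y$. Hence $\omega(u,v)\le d_D(u,v)+2Y$. When $\{u,v\}$ ceases to be open, its endpoints are joined by a path of at most $t$ edges, all selected while it was open. Hence $d_D(u,v)\le t(\omega(u,v)+Y)$.

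A feasible set that maximizes the sum of its pairwise weights therefore has value at least $\mathrm{OPT}_j/t-3Y$. ∎

Note that $\Lambda(L')\ge\sqrt{L'/L}\,\Lambda(L)$ for $L'\ge L$. Suppose that $m$, $1/\varepsilon$ and, if $\delta>0$, $1/\delta$ are polynomial in $n$. Then the conclusion of Theorem 5.1 fails for $Q=n^{1+\xi}$, and that of Theorem 7.1 fails for $Q=n^{2+\xi}$. The latter also fails for $c=1/3$ and $Q=n^{3/2+\xi}$.

## 9 Conclusion and Limitations

We determined, up to constant factors, the error of private MSD on workloads in the ranges of rows (i)–(iv) of Table 1. For filter workloads in these ranges, answering queries separately is optimal, even when the filters overlap heavily. We also located the exponents of $Q$ at which this stops being true for coverage relevance and for private metrics.

Several limitations remain. First, our filters are designed to be hard, and structured workloads may admit smaller error. Second, the bounds are asymptotic and their constants are not optimized. Third, our upper bounds use exhaustive search, apart from the greedy bounds in Section 4. We do not know whether the guarantees of Section 8 can be approached in polynomial time for large $k$. Finally, for private metrics we determine neither the optimal error for $k>n^\rho$ nor whether $\Lambda(n^{3/2})$ is the right order at ratio $1/3$.

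## A Omitted Proofs from Section 5

*Proof of Lemma 5.2.* Set
$$\theta=9/\eta,\qquad b=e^{-\theta}/2,\qquad\beta=\frac{\log s}{\log(1/\eta)},\qquad\kappa=\min\{L,\log(1/\delta)\}.$$
Then $\kappa\ge1$. Choose $s_0$ so that $\beta\ge1/b$. Define
$$g=\lceil\kappa/(3\varepsilon)\rceil,\qquad r=\lfloor b\beta\sqrt{L/\kappa}\rfloor\ge1,\qquad\mu=rg.$$
Since $g=\Theta(\kappa/\varepsilon)$, we have $\mu=\Theta_\eta(\Lambda(L)\log s)$.

Draw $p_u\sim\mathrm{Beta}(1,\beta-1)$ independently for $u\in I$. Given $p$, draw rows $x^1,\dots,x^r$ with independent entries $x^i_u\sim\mathrm{Bernoulli}(p_u)$. The matrix $X$ contains $g$ copies of each row.

**Part (a).** We have $\Pr[p_u\ge1-\eta]=\eta^{\beta-1}=1/(\eta s)$. So, except with probability at most $e^{-1/\eta}\le\eta$, some $u\in B$ has $p_u\ge1-\eta$. Therefore
$$\mathbb E\max_{u\in B}X_u\ge\mu\,\mathbb E\max_{u\in B}p_u\ge(1-\eta)^2\mu\ge(1-2\eta)\mu.$$

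**Part (b).** Fix $i\in[r]$. Let $T'$ be the output when $x^i$ is resampled given $p$, in all $g$ of its copies. Conditioned on $p$, the set $T'$ is independent of $x^i$. The group-privacy parameters satisfy $g\varepsilon\le\kappa/3+1\le2\kappa$ and
$$\delta':=\delta\,\frac{e^{g\varepsilon}-1}{e^\varepsilon-1}\le\frac{3\delta^{2/3}}\varepsilon\le\frac\eta{3\sqrt L}.$$
Condition on $p$, the rows and the resampled row, apply group privacy, and average. For any real function $Z(\cdot)$ that may also depend on $x^i$ and $p$, this gives
$$\Pr[Z(T)>z]\le e^{2\kappa}\Pr[Z(T')>z]+\delta'.\tag{8}$$
We apply (8) twice.

First take $Z(T)=\sum_{u\in T}(x^i_u-p_u)$, which is at most $L$. Hoeffding's inequality gives $\Pr[Z(T')>z]\le e^{-2z^2/L}$ for $z\ge0$. Integrate the tail over $[0,L]$, using the trivial bound below $\sqrt{\kappa L}$ and (8) above it:
$$\mathbb E[Z(T)]\le\sqrt{\kappa L}+\int_0^\infty e^{-2v^2/L}\,dv+\delta'L\le3\sqrt{\kappa L}.\tag{9}$$

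Let $P=\mathbb E\sum_{u\in T}p_u$. Given the rows, $T$ is independent of $p$, and the posterior mean of $p_u$ is $(1+\sum_ix^i_u)/(\beta+r)$. Combining this with (9),
$$(\beta+r)P=\mathbb E|T|+\sum_{i=1}^r\mathbb E\sum_{u\in T}x^i_u\le L+rP+3r\sqrt{\kappa L}.$$
Hence $P\le(1/\beta+3b)L\le4bL$.

Next take $Z(T)=\sum_{u\in T}(\theta x^i_u-e^\theta p_u)$, which is at most $\theta L$. Since $\mathbb E[e^{\theta x^i_u}\mid p]\le\exp(e^\theta p_u)$, we have $\mathbb E[e^{Z(T')}]\le1$. Thus $\Pr[Z(T')>z]\le e^{-z}$, and integrating as before gives
$$\mathbb E[Z(T)]\le2\kappa+1+\delta'\theta L\le3L+\eta\theta L/3.$$
As $e^\theta P\le2L$, it follows that
$$\mathbb E\sum_{u\in T}x^i_u\le\frac{5L}\theta+\frac{\eta L}3\le\eta L.$$
Summing over $i$ and multiplying by $g$ proves (b). ∎

*Proof of Lemma 5.3.* Choose an integer $M$ with $M^\zeta\ge28$. Let $w=\lceil\log_Mk\rceil$ and $N=M^w$, so that $k\le N\le Mk$. If $w<M^4/\eta$, then $k$ is bounded by a constant, and we give every cell its own label. Assume from now on that $w\ge M^4/\eta$.

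We first build an $N\times N$ array with rows and columns indexed by $[M]^w$. Let $\nu$ be the mean of $\|i-j\|^2$ over all cells. Fill cell $(i,j)$ exactly when
$$\bigl|\|i-j\|^2-\nu\bigr|\le w.$$
For a random cell, $\|i-j\|^2$ is a sum of $w$ independent terms in $[0,M^2]$. By Chebyshev's inequality, the fraction of blank cells is at most $M^4/w\le\eta$.

The number of vectors $v\in\mathbb Z^w$ with $\|v\|^2\le2w$ is at most
$$e^{2w}\Bigl(\sum_{a\in\mathbb Z}e^{-a^2}\Bigr)^w\le14^w.$$
Greedy coloring therefore gives a coloring $\chi$ of the rows with at most $14^w$ colors, in which distinct rows of the same color satisfy $\|i-i'\|^2>2w$. Give a filled cell $(i,j)$ the label $(i+j,\chi(i))$. There are at most $(2M)^w14^w\le N^{1+\zeta}$ labels.

Suppose that distinct filled cells $(i,j)$ and $(i',j')$ share a label. Then $v=i-i'=j'-j$ is nonzero, so $\|v\|^2>2w$. Put $y=i'-j=i-j'$. We have $i-j=y+v$ and $i'-j'=y-v$. The parallelogram law gives
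$$\|y\|^2=\tfrac12\bigl(\|i-j\|^2+\|i'-j'\|^2\bigr)-\|v\|^2<\nu-w.$$
Both $(i',j)$ and $(i,j')$ are therefore blank, and the array is induced.

Finally, place $\lceil Q/N\rceil$ copies side by side, with disjoint label sets. Keep $k$ random rows and $Q$ random columns. The result is induced, and some choice has at most $\eta kQ$ blank cells. The number of labels is at most $(Q+N)N^\zeta\le(M+1)M^\zeta k^\zeta\max\{k,Q\}$. ∎

## B Omitted Proofs from Section 6

*Proof of Lemma 6.2.* Let $\psi(r)=\ell r(4\tau-r)$. This function increases on $[0,2\tau]$, and $\psi(\tau)=t$. Write $A(J)=\bigcup_{j\in J}A_j$, and define
$$F(S)=\min\Bigl\{t,\ \min_{J\subseteq[Q],\,|J|\le2\tau}\bigl(\psi(|J|)+|S\setminus A(J)|\bigr)\Bigr\},\qquad f=F/t.$$
The function $F$ is monotone, and $F(\emptyset)=0$.

To check submodularity, take sets $S$ and $S'$. If either has value $t$, the inequality follows from monotonicity and $F\le t$. Otherwise, their minimizers $J$ and $J'$ have size less than $\tau$, so $J\cup J'$ is allowed in the minimum. Let $a=|J\setminus J'|$ and $a'=|J'\setminus J|$. Expanding the squares gives
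$$\psi(|J\cup J'|)+\psi(|J\cap J'|)=\psi(|J|)+\psi(|J'|)-2\ell aa'.$$

Let $E=(A(J)\cap A(J'))\setminus A(J\cap J')$. Each element of $E$ lies in $A_j\cap A_{j'}$ for some $j\in J\setminus J'$ and $j'\in J'\setminus J$. Hence $|E|\le\ell aa'$. Considering separately the elements in neither, exactly one, or both of $A(J)$ and $A(J')$, we obtain
$$|(S\cup S')\setminus A(J\cup J')|+|(S\cap S')\setminus A(J\cap J')|\le|S\setminus A(J)|+|S'\setminus A(J')|+|E|.$$
Adding the last two displays shows that $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$.

Now let $S\subseteq W_j$. The choice $J=\{j\}$ gives the upper bound, because $\psi(1)\le4\ell\tau\le2t/\tau$. For the lower bound, note that $S\setminus A_j$ misses $A_j$ and meets every other $A_{j'}$ in at most $\ell$ elements. Thus $|S\setminus A(J)|\ge|S\setminus A_j|-\ell|J|$. Since $\psi(|J|)\ge\ell|J|$ for $|J|\le2\tau$, we get $F(S)\ge\min\{t,|S\setminus A_j|\}$. ∎

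## C Omitted Proofs from Section 7

*Proof of Lemma 7.2.* Let $w=\lceil5/\xi\rceil$, $\rho=1/(2(w+1)^2)$ and $M=\lfloor n^{1/(w+1)}\rfloor$. We use the points $\{0,\dots,R-1\}\times[RM]^w$. There are $R^{w+1}M^w\le n$ of them, so we may identify them with items of $V$.

Squared norms on $[M]^w$ take at most $wM^2$ values. Hence some sphere about the origin contains a set $Z\subseteq[M]^w$ with $|Z|\ge M^{w-2}/w$. For $y\in[M]^w$ and $z\in Z$, define
$$U_{y,z}=\{(a,\,y+az):0\le a<R\}.$$
Any two points of such a set determine $y$ and $z$, which proves property (1). The number of sets is at least $M^{2w-2}/w=\Omega(n^{2-4/(w+1)})$. This exceeds $n^{2-\xi}$ for large $n$.

For property (2), take three distinct points $(a_1,y_1)$, $(a_2,y_2)$ and $(a_3,y_3)$ such that each pair lies in one of the sets. Their first coordinates differ, say $a_1<a_2<a_3$. Then
$$y_2-y_1=(a_2-a_1)z,\qquad y_3-y_2=(a_3-a_2)z',\qquad y_3-y_1=(a_3-a_1)z''$$
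for some $z,z',z''\in Z$. So $z''$ is a convex combination of $z$ and $z'$ with positive coefficients. All three lie on one sphere, which forces $z=z'=z''$. A point and a direction determine a set, so the three sets coincide. ∎
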